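# Smoothness Constants and Critical Step Sizes for Split Feasibility Problems with a Banach Target Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case residual of the $N$-th iterate of the CQ algorithm when a linear operator of norm at most one maps a Hilbert space into a reflexive, smooth and strictly convex Banach space $E$. The step size $\gamma\in(0,2)$ is constant, and the Halpern weights $\alpha_n$, which may vanish, are such that $n\alpha_n$ has a finite limit. Let $k\le\infty$ be the smoothness constant of $E$. The residual has order $N^{-1/2}$ if $\gamma k^2\le1$. If $E$ is infinite-dimensional and $\gamma k^2>5$, it is larger by a power of $N$ for infinitely many $N$. For $\ell_p$, $L_p[0,1]$ and every space isometric to an $\ell_r$-sum of two copies of itself, this loss occurs exactly when $\gamma k^2>1$. We also prove a polynomial upper bound for every $k$. For zero weights, its exponent is asymptotically optimal over spaces with constant at most $k$ as $k\to\infty$.

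**Keywords:** split feasibility problem; CQ algorithm; smoothness constant; last iterate; lower bound

**MSC:** 47J25; 46B20; 90C25

## 1. Introduction

Let $A$ be a bounded linear operator from a real Hilbert space $H$ into a real Banach space $E$, and let $C\subset H$ and $Q\subset E$ be nonempty, closed and convex. The split feasibility problem, which goes back to Censor and Elfving [1], reads

$$\text{(SFP)}\qquad \text{find } b^*\in\Omega:=C\cap A^{-1}Q .$$

Its standard solver is Byrne's CQ algorithm [2]. Schöpfer, Schuster and Louis [3] treated the problem in Banach spaces, and Takahashi, Xu and Yao [4] generalized it to zeros and fixed points of nonlinear operators.

In 2020, Zi, Ma and Du [5] proved a strong convergence theorem for the generalized problem in spaces with smoothness constant $k\le1/\sqrt2$. For (SFP), their algorithm [5, Corollary 1] is

$$b_{n+1}=\alpha_nu+(1-\alpha_n)P_C\big(b_n-\gamma A^*J(I-P_Q)Ab_n\big),\tag{1}$$

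with $0<\gamma<1/\|A\|^2$. The condition $k\le1/\sqrt2$ holds only in Hilbert spaces (Lemma 1). Strong convergence of such schemes does not require it: Takahashi [6] and Nakajo [7] allow any reflexive, smooth and strictly convex target. We ask how far $k$ can be raised before the *speed* of (1) deteriorates.

Normalize $\|A\|\le1$, and let $0<\gamma<2$. If $\alpha_n=0$ and $\gamma k^2\le1$, the classical descent argument gives $\operatorname{dist}(Ab_N,Q)=O(N^{-1/2})$. Without smoothness, (1) is a subgradient method closely related to Polyak's, whose last iterate has the exact worst-case order $N^{-1/4}$ by Zamani and Glineur [8]. Step-dependent exponents also appear in upper bounds for stochastic gradient descent [9]. These results do not decide what happens in a prescribed space such as $\ell_4$.

We prove the following when $n\alpha_n$ has a finite limit.

- The order $N^{-1/2}$ holds for $\gamma k^2\le1$, and an explicit polynomial bound holds for every $k$ (Theorem 1).
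- A power of $N$ is lost, for infinitely many $N$, in every infinite-dimensional space with $\gamma k^2>5$. If $E$ is isometric to $E\oplus_rE$, this happens as soon as $\gamma k^2>1$ (Theorem 2).
- For $\alpha_n=0$, the largest loss of exponent among spaces with constant at most $k$ is determined up to the factor $2k^2/(2k^2-1)$ (Theorem 3).

In particular, the target $L_p[0,1]$ retains the Hilbert space rate throughout the step range of [5] if and only if $2\le p\le3$.

The upper bound adapts the moving comparison point of Zamani and Glineur [10]. The lower bounds use the period-two oscillation of gradient steps beyond the descent threshold, familiar from work on the "edge of stability" [11]. The new ingredient of Theorem 2 is a convex cone that turns this oscillation into a switch with hysteresis. Each full cycle of the switch increases the residual by at least a fixed factor.

## 2. Preliminaries

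Throughout, $E\ne\{0\}$ is a real, reflexive, smooth and strictly convex Banach space. Its normalized duality mapping $J:E\to E^*$ is a bijection. The metric projection $P_Qx$ is the unique point of $Q$ satisfying

$$\langle q-P_Qx,\ J(x-P_Qx)\rangle\le0\qquad\text{for all }q\in Q.\tag{2}$$

The *smoothness constant* $k=k(E)$ is the least $k\ge0$ such that

$$\|y+h\|^2\le\|y\|^2+2\langle h,Jy\rangle+2k^2\|h\|^2\qquad\text{for all }y,h\in E.\tag{3}$$

We put $k=\infty$ if there is no such number. Thus $k<\infty$ exactly when $E$ is 2-uniformly smooth [12].

**Lemma 1** (see [12,13]).

- (A) *For $\lambda>0$, we have $2k^2\le1/\lambda$ if and only if*
$$\|\xi+\eta\|^2\ge\|\xi\|^2+2\langle J^{-1}\xi,\eta\rangle+\lambda\|\eta\|^2\qquad\text{for all }\xi,\eta\in E^*.\tag{4}$$
*For $\lambda=0$, inequality (4) always holds.*
- (B) *$k\ge1/\sqrt2$, with equality exactly for Hilbert spaces.*
- (C) *For $\ell_p$ and $L_p[0,1]$, we have $2k^2=p-1$ if $2\le p<\infty$, and $k=\infty$ if $1<p<2$.*

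Part (A) follows by taking convex conjugates. For (B), first put $y=0$ in (3). If $2k^2=1$, adding (3) for $h$ and $-h$ gives one half of the parallelogram law, and a change of variables gives the other.

We always assume

$$0<\gamma<2,\qquad 0\le\alpha_n<1,\qquad a:=\lim_{n\to\infty}n\alpha_n\ \text{ exists and is finite}.\tag{5}$$

This covers the plain CQ algorithm and the usual weights $\alpha_n=1/(n+1)$.

**Definition 1.** *The worst-case residual $\mathcal R_N$ is the supremum of $\operatorname{dist}(Ab_N,Q)$ for (1), with $E$, $\gamma$ and $\{\alpha_n\}$ fixed. The supremum is over all $H,C,Q$, all $A$ with $\|A\|\le1$, and all $u,b_1\in C$ such that $\|u-b^*\|\le1$ and $\|b_1-b^*\|\le1$ for some $b^*\in\Omega$.*

The next lemma keeps the remainder in Elliott's proof of Hardy's inequality [14].

**Lemma 2.** *Let $m,N\in\mathbb N$ and $m_i=N-i+1+m$. For $x_1,\dots,x_N\ge0$, put*
$$\mathcal H(x)=\sum_ix_i^2-\frac12\sum_{i\le n}\frac{x_ix_n}{m_i}.$$
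*Then $\mathcal H(x)\ge x_N^2/4$ and $\sum_ix_i/m_i\le3\sqrt{\mathcal H(x)/m}$. Moreover, the matrix $(1/\max\{m_i,m_j\})$ has norm at most $4$.*

**Proof.** Put $\bar x_i=m_i^{-1}\sum_{n\ge i}x_n$ and $\bar x_{N+1}=0$. Since $x_i=m_i\bar x_i-m_{i+1}\bar x_{i+1}$, we have
$$2x_i\bar x_i-\bar x_i^2\ge m_i\bar x_i^2-m_{i+1}\bar x_{i+1}^2 .$$
Summing gives $\sum\bar x_i^2\le2\sum x_i\bar x_i$. Therefore
$$\mathcal H(x)\ge\sum(x_i-\bar x_i/2)^2\ge x_N^2/4 .$$
Next, $\sum_{i\le n}m_i^{-2}\le4/(3m_n)$, so $\sum\bar x_i/m_i\le\frac43\sum x_i/m_i$. By the Cauchy–Schwarz inequality,
$$\frac13\sum\frac{x_i}{m_i}\le\sum\frac{x_i-\bar x_i/2}{m_i}\le\sqrt{\mathcal H(x)/m}.$$
The matrix bound follows from $\mathcal H\ge0$. $\square$

## 3. Main Results

We begin with the upper bound. Notation introduced within a proof is local to it.

**Theorem 1.** *Assume (5), and put*
$$\lambda=\min\Big\{\frac\gamma2,\frac1{2k^2}\Big\},\qquad\theta=\frac{2-\gamma}{2(1-\lambda)}\in(0,1].$$
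*There are $c,c'>0$ such that $cN^{-1/2}\le\mathcal R_N\le c'N^{-\theta/2}$ for all $N$. In particular, $\mathcal R_N$ has exact order $N^{-1/2}$ if $\gamma k^2\le1$.*

**Proof.** For the lower bound, take $H=C=\mathbb R$, $Q=\{0\}$, $\|A\|=(4N)^{-1/2}$ and $u=b_1=1$. Then $b_N\ge(1-\gamma/(4N))^N\ge1/2$.

For the upper bound, write
$$y_n=(I-P_Q)Ab_n,\quad f_n=\|y_n\|,\quad v_n=A^*Jy_n,\quad \phi_n=(f_n^2-\lambda\|v_n\|^2)^{1/2},$$
$$c_n=P_C(b_n-\gamma v_n),\qquad s_n=b_n-c_n,\qquad r_n=s_n-\gamma v_n .$$
We have $\|v_n\|\le f_n\le\phi_n/\sqrt{1-\lambda}$. Since $b_n\in C$, we also have $\|r_n\|\le\gamma f_n$.

By (2), $\langle b_n-b^*,v_n\rangle\ge f_n^2$. Hence
$$\|c_n-b^*\|^2\le\|b_n-b^*\|^2-\gamma(2-\gamma)f_n^2,\tag{6}$$
and all $b_n,c_n$ lie within distance $1$ of $b^*$.

Apply (4) with $\xi=tJy_i$ and $\xi+\eta=Jy_n$, and use $\|A^*\|\le1$. This gives
$$2t\langle y_i,Jy_n\rangle\le\phi_n^2+t^2\phi_i^2+2t\lambda\langle v_i,v_n\rangle .$$
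Optimizing over $t>0$ and using (2), we obtain
$$\langle b_n-b_i,v_n\rangle\ge f_n^2-\phi_i\phi_n-\lambda\langle v_i,v_n\rangle .\tag{7}$$
The definition of $\theta$ gives
$$2f_n^2-\gamma\|v_n\|^2-2\theta\phi_n^2=2(1-\theta)(f_n^2-\|v_n\|^2)\ge0.\tag{8}$$

Let $m$ be an integer to be fixed below. Since $f_N\le1$, we may assume $N\ge m$. For $N_0:=\lceil N/2\rceil\le n\le N$, take $m_n$ from Lemma 2 and put
$$\tau_n=\frac{\theta}{2m_n},\qquad w_{N_0-1}=1,\qquad w_n=\frac{w_{n-1}}{1-\tau_n}.$$
Then $w_n\le(m_{N_0}/(m_n-1))^{1/2}$, so $\sum_{n=N_0}^Nw_n\le4N$. Also $w_N\ge(N/(2m+2))^{\theta/2}$.

For $N_0\le n\le N+1$, define
$$X_n=b_n-b^*+\sum_{N_0\le i<n}\tau_iw_i(b_n-b_i).$$
For $n\le N$, we have $X_n=w_n(b_n-z_n)$ with $z_n\in C$, and
$$X_{n+1}=X_n-w_ns_n+w_n\alpha_n(u-c_n).$$
By (5), the norms of the last terms have sum at most $K_1$. Here and below, the $K_i$ are independent of $m$, $N$ and the problem. Put $\Lambda=K_1+\max\|X_n\|$. Every sum of consecutive vectors $w_ns_n$ then has norm at most $2\Lambda$.

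The projection inequality for $P_C$ yields
$$\|X_n-w_ns_n\|^2\le\|X_n\|^2-2\gamma w_n\langle X_n,v_n\rangle+w_n^2\big(\gamma^2\|v_n\|^2-\|r_n\|^2\big).$$
Fix $M\in[N_0,N]$, and put
$$\mathcal B(x,x')=\sum_{N_0\le i\le n\le M}\tau_iw_iw_n\langle x_i,x'_n\rangle .$$
Let $\mathcal H_M$ be the value of $\mathcal H$ at $(w_n\phi_n)_{N_0\le n\le M}$, extended by zero. Summing and using (7) and (8), we get
$$\|X_{M+1}\|^2+2\gamma\theta\mathcal H_M\le1+2K_1\Lambda+2\gamma\lambda\mathcal B(v,v)-\sum_{n=N_0}^Mw_n^2\|r_n\|^2.\tag{9}$$

Now
$$\gamma^2\mathcal B(v,v)=\mathcal B(r,r)+\mathcal B(\gamma v,s)-\mathcal B(s,r).$$
By Lemma 2, the first term is at most $\sum w_n^2\|r_n\|^2$. Each of the other two has absolute value at most $2\gamma\Lambda\sum\tau_nw_nf_n$. For the last term this follows by Abel summation, since $\tau_n$ increases.

As $2\lambda\le\gamma$, Lemma 2 bounds the right side of (9) by $1+2K_1\Lambda+K_2\Lambda\sqrt{\mathcal H_M/m}$. Therefore
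$$\|X_{M+1}\|^2+\gamma\theta\mathcal H_M\le1+2K_1\Lambda+K_3\Lambda^2/m .$$
Fix $m\ge4K_3$. Maximizing over $M$ gives $\Lambda\le K_4$, and hence $\mathcal H_N\le K_5$. By Lemma 2, $w_N\phi_N\le2\sqrt{K_5}$, which proves the upper bound. $\square$

The next theorem is our main result.

**Theorem 2.** *Assume (5), and let $E$ be infinite-dimensional. Suppose that one of the following holds:*

- (i) *$\gamma k^2>5$;*
- (ii) *$\gamma k^2>1$, and $E$ is isometric to $E\oplus_rE$ for some $1<r<\infty$.*

*Then there are $c,\sigma>0$ such that $\mathcal R_N\ge cN^{-1/2+\sigma}$ for infinitely many $N$. In the examples, $C=H$ has dimension $O(\log N)$ and $Q$ is a cone.*

We need two lemmas. The first finds a direction in which the dual norm has small curvature.

**Lemma 3.** *Under (i) or (ii), there are $\xi,\eta\in E^*$, $w\in E$ and $0\le\lambda<\gamma/2$ such that*
$$\|w\|<1,\quad\langle w,\xi\rangle=0,\quad\langle w,\eta\rangle=1,\quad\|\xi+t\eta\|=1+\tfrac\lambda2t^2+o(t^2)\quad(t\to0).\tag{10}$$

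**Proof.** It suffices to obtain the expansion with $\lambda<\gamma d^2/2$, where $d=\operatorname{dist}(\eta,\mathbb R\xi)$. We can then rescale $\eta$ so that $d$ is slightly larger than $1$, and obtain $w$ from the Hahn–Banach theorem and reflexivity.

Put $\kappa=\gamma/10$ in case (i) and $\kappa=\gamma/2$ in case (ii). Then (4) fails with constant $\kappa$. So, on some line with unit direction $\eta$, the convex function $\psi=\frac12\|\cdot\|^2$ is not $\kappa$-strongly convex.

Since $\psi'(t)-\psi'(s)\ge\int_s^t\psi''$ for $s<t$, there is a point $\xi$ of this line where $\psi''$ exists and is less than $\kappa$. This point is nonzero because $\kappa<1$. By homogeneity, we may take $\|\xi\|=1$. Then
$$\|\xi+t\eta\|=1+pt+\tfrac\mu2t^2+o(t^2),\qquad \mu\ge0,\quad p^2+\mu<\kappa .$$

*Case (i).* The pair $\xi,\ \eta-p\xi$ has the required expansion with coefficient $\mu$. Since $p=\langle J^{-1}\xi,\eta\rangle$,
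$$\|\eta-t\xi\|\ge\max\{1-|t|,\ |t|-|p|\}\ge(1-|p|)/2 .$$
Consequently
$$\frac{\mu}{d^2}<\frac{4(\kappa-p^2)}{(1-|p|)^2}\le\frac{4\kappa}{1-\kappa}<\frac\gamma2 .$$

*Case (ii).* Identify $E^*$ with $E^*\oplus_{r'}E^*$, where $1/r+1/r'=1$. If $r'\le2$, the pair $2^{-1/r'}(\xi,\xi)$, $2^{-1/r'}(\eta,-\eta)$ has coefficient $\mu+(r'-1)p^2<\gamma/2$. It has $d=1$ by symmetry and convexity. If $r'>2$, the pair $(\xi,0)$, $(0,\xi)$ has coefficient $0$ and $d=1$. $\square$

The second lemma constructs the switch. Property (R3) below says that a new parity class takes over only when it leads by about $1/2$.

**Lemma 4.** *Let $E$ be infinite-dimensional, assume (10) with $0\le\lambda<\gamma/2$, and put $\chi=\lambda/(\gamma-2\lambda)$. Given $\delta>0$, the following holds for all sufficiently small $\varepsilon>0$.*

*Let $S\ge1$, and let $G=(G_{ss'})_{0\le s,s'\le S}$ be symmetric and positive definite, with $\sum_sG_{ss}^{1/2}\le\varepsilon^4$. Let $\ell^1\in[0,1]^{S+1}$ have largest coordinate $1$, and suppose that $\sup\alpha_n\le\varepsilon$. Then there is a problem with $C=H=\mathbb R^{S+2}$, $\|A\|\le1$, a cone $Q$, and*
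$$u=b_1,\qquad\|b_1\|^2\le1+\langle G^{-1}\ell^1,\ell^1\rangle,$$
*whose iterates determine vectors $\ell^n,t^n$ and probability vectors $\pi^n$ as follows. Put $\Lambda_n=\max_s\ell^n_s$, and let $\pi^0$ be concentrated at $0$. As long as $\Lambda_1,\dots,\Lambda_n\ge1/2$:*

- (R1) *$\operatorname{dist}(Ab_n,Q)\ge\Lambda_n/2$, and*
$$\ell^{n+1}=\alpha_n\ell^1+(1-\alpha_n)(\ell^n-Gt^n),\qquad|t^n_s-\gamma\Lambda_n\pi^n_s|\le\delta\gamma\Lambda_n\pi^n_s .$$
- (R2) *If $\pi^n_s>0$, then $\ell^n_s\ge\ell^n_{s'}-\delta\varepsilon^2\Lambda_n$ for all $s'$ of the same parity as $s$.*
- (R3) *Fix either parity class, and let $p_n$ be its $\pi^n$-mass. Let $\varepsilon^2\Lambda_nD_n$ be the maximum of $\ell^n$ on this class minus its maximum on the other class. With $W_n=D_n+p_{n-1}-\chi(p_n-p_{n-1})$,*
$$p_n>0\ \Rightarrow\ W_n\ge\tfrac12-\delta,\qquad p_n<1\ \Rightarrow\ W_n\le\tfrac12+\delta .$$

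**Proof.** *Step 1: the problem.* Put
$$g=\gamma-\lambda,\qquad j=\chi+1,\qquad\beta=\Big(\frac{\gamma}{g(\gamma-2\lambda)}\Big)^{1/2}.$$
Let $j_s=j$ for even $s$ and $j_s=j+1$ for odd $s$.

Take an Auerbach basis $e_0,\dots,e_S$ of a subspace of $\ker\xi\cap\ker\eta$. Extend its coordinate functionals to $E$ and subtract multiples of $\eta$. This gives biorthogonal functionals $e_s^*$ with $\langle w,e_s^*\rangle=0$ and $\|e_s^*\|\le1+\|\eta\|$.

Let $d_0,\dots,d_S\in\mathbb R^{S+1}$ have Gram matrix $G$. For $x=(h,z)\in\mathbb R\times\mathbb R^{S+1}$, set
$$\ell_s=\langle z,d_s\rangle,\qquad Ax=hw+\varepsilon^{-3}\sum_s\ell_se_s .$$
Then $\|A\|\le\|w\|+\varepsilon\le1$. Define the sublinear functions
$$M(q,\ell)=\max_s\big\{(1-\tfrac12\varepsilon^2j_s^2)\ell_s+\varepsilon\beta j_s|q|\big\},\qquad\Gamma(q,\ell)=\big(M(q,\ell)_+^2+q^2/g\big)^{1/2},$$
and the closed convex cone
$$Q=\Big\{y\in E:\ \langle y,\xi\rangle+\Gamma\big(\langle y,\eta\rangle,(\varepsilon^3\langle y,e^*_s\rangle)_s\big)\le0\Big\}.$$
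The unit vector $y_0=J^{-1}\xi$ satisfies $\langle y_0,\eta\rangle=0$ by (10). Thus $-y_0$ satisfies the defining inequality of $Q$ strictly.

*Step 2: one gradient step.* Suppose that $\Lambda=\max\ell_s>0$ and $|h|\le g\beta(j+2)\varepsilon\Lambda$. All error terms refer to $\varepsilon\to0$ and are uniform in $x$, $S$ and $G$. Put
$$y=(I-P_Q)Ax\ne0,\qquad q=h-\langle y,\eta\rangle,\qquad\tilde\ell_s=\ell_s-\varepsilon^3\langle y,e_s^*\rangle,$$
and evaluate $M$ and $\Gamma$ at $(q,\tilde\ell)$.

The point $Ax-(1+K\varepsilon^2)\Lambda y_0$ lies in $Q$ for a suitable constant $K$. Hence $\|y\|\le(1+K\varepsilon^2)\Lambda$ and $\tilde\ell_s=\ell_s+O(\varepsilon^3\Lambda)$. Since $P_QAx$ is a boundary point of $Q$,
$$(1-O(\varepsilon^2))\Lambda\le M\le\Gamma=\langle y,\xi\rangle\le\|y\| .$$
So $M$, $\Gamma$ and $\|y\|$ all equal $(1+O(\varepsilon^2))\Lambda$, and $q=O(\varepsilon\Lambda)$.

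By (2) and the multiplier rule, $Jy=\|y\|\zeta/\|\zeta\|$, where
$$\zeta=\xi+\varepsilon v\eta+\varepsilon^3\frac M\Gamma\sum_s(1-\tfrac12\varepsilon^2j_s^2)\pi_se_s^*,\qquad v=\frac{q}{\varepsilon g\Gamma}+\frac M\Gamma\beta\iota(j+p).$$
Here $\pi$ is a probability vector supported on the indices attaining $M$, and $p$ is its odd mass. The number $\iota\in[-1,1]$ is a subgradient of $|\cdot|$ at $q$.

We have $v=O(1)$. For $|t|\le1$, (10) gives
$$\frac{\varepsilon t\langle y,\eta\rangle}{\|y\|}\le\|\zeta+\varepsilon t\eta\|-\|\zeta\|=\lambda\varepsilon^2\big(vt+\tfrac12t^2\big)+o(\varepsilon^2).$$
Taking small $t$ of both signs, we obtain $\langle y,\eta\rangle=\varepsilon\Lambda(\lambda v+o(1))$.

The step $x\mapsto x-\gamma A^*Jy$ replaces $\ell$ by $\ell-Gt$, where now $t_s=(1+o(1))\gamma\Lambda\pi_s$. Let $h^+$ be the new first coordinate, and use a hat for division by $\varepsilon\Lambda$. Then $\hat h=\hat q+\lambda v+o(1)$ and $\hat h^+=\hat h-\gamma v+o(1)$. Substituting for $v$ gives
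$$|\hat h|=\frac\gamma g|\hat q|+\lambda\beta|\iota|(j+p)+o(1),\qquad\hat h^+=-g\beta\iota(j+p)+o(1).\tag{11}$$

An index attaining $M$ maximizes $\tilde\ell_s$ in its parity class, which gives (R2). Let $D$ be defined as in (R3) for the odd class. The largest odd term in $M$ minus the largest even term equals
$$\varepsilon^2\Lambda\big[(1+O(\varepsilon^2))D+\beta|\hat q|-j-\tfrac12+O(\varepsilon)\big].\tag{12}$$
This is nonnegative if $p>0$ and nonpositive if $p<1$.

*Step 3: iteration.* Choose $b_1$ with the prescribed $\ell^1$ and with $h_1=\varepsilon g\beta j$. We claim that
$$|\hat h_n|=g\beta(j+p_{n-1})+o(1),\tag{13}$$
uniformly in $n$. This is true for $n=1$.

If (13) holds at time $n$, then Step 2 applies. Since $gj>\lambda(j+1)$, the first formula in (11) forces $q_n\ne0$, and so $|\iota_n|=1$. Also $\Lambda_{n+1}/\Lambda_n=1+O(\varepsilon)$, because $\alpha_n\le\varepsilon$ and $\Lambda_n\ge1/2$. The second formula in (11) now gives (13) at time $n+1$. Its error does not depend on the previous error, so errors do not accumulate.

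Combining (11) and (13), we get
$$\beta|\hat q_n|=j+p_{n-1}-\chi(p_n-p_{n-1})+o(1).$$
Inserting this bounded quantity in (12) proves (R3) for the odd class. Changing the class replaces $(p_n,W_n)$ by $(1-p_n,1-W_n)$, so (R3) holds for both classes. Step 2 also gives (R1). $\square$

**Proof of Theorem 2.** We choose $G$ so that the indices $0,1,2,\dots$ take over in succession.

*Step 1: constants and weights.* Take $\chi$ from Lemmas 3 and 4, and put
$$\nu=\frac1{4(a+1)},\quad K=\frac{2000}\nu,\quad\rho=8K,\quad p_*=\frac{\rho^{-4}}{1+\chi},\quad\delta=\frac{p_*}{20},\quad I=\Big\lceil\frac{2\chi}{p_*}\Big\rceil+2 .$$
Fix $\varepsilon\le\delta$ as in Lemma 4.

We first reduce to the case $\sup\alpha_n\le\varepsilon$. For $0<\varsigma<1$, define
$$\kappa_1=1,\qquad\kappa_{n+1}=\alpha_n\varsigma+(1-\alpha_n)\kappa_n,\qquad\alpha_n'=\varsigma\alpha_n/\kappa_{n+1}.$$
The sequence $\kappa_n$ is nonincreasing, and $\kappa_n\ge\max\{\varsigma,\prod_{i<n}(1-\alpha_i)\}$. Thus $n\alpha'_n$ has a limit at most $a$, and $\sup\alpha_n'\le\varepsilon$ for small $\varsigma$.

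When $C=H$ and $Q$ is a cone, the gradient step is positively homogeneous. So if $x_n$ is generated with weights $\alpha_n'$ and anchor $x_1$, then $\kappa_nx_n$ is generated with weights $\alpha_n$ and anchor $\varsigma x_1$. Its residuals are at least $\varsigma$ times those of $x_n$. We may therefore replace $\alpha_n$ by $\alpha_n'$.

Let $\omega_1=0$ and $\omega_{n+1}=(1-\alpha_n)(\omega_n+1)$. Divide $\omega_n$ and $n$ by $\prod_{i<n}(1-\alpha_i)$ and apply the Stolz–Cesàro theorem. This gives $\omega_n/n\to1/(1+\lim n\alpha_n)$. Fix $n_0$ such that
$$\alpha_n(\omega_n+1)\le1-3\nu\qquad\text{for }n\ge n_0 .$$

*Step 2: the matrix.* Let $\bar\mu>0$ be a small constant, let $S$ be large, and put $\mu_s=\bar\mu\rho^{2(s-S)}$. Define the symmetric matrix $G$ by
$$G_{ss}=\mu_s,\qquad G_{s,s+1}=-K\mu_s,\qquad G_{ss'}=-K\mu_s/7\quad(s'\ge s+2).$$
After normalization to unit diagonal, its absolute off-diagonal row sums are at most $2K/(\rho-1)<1/2$. Hence $G\succeq\frac12\operatorname{diag}(\mu_s)$. The entries of column $s$ are bounded in absolute value by $K\mu_s$.

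Apply Lemma 4 with $\ell^1=(1,1-3\varepsilon^2,\dots,1-3\varepsilon^2)$. Then $\|b_1\|^2\le5/\mu_0$. By (R1),
$$\ell^n=\ell^1-G\tau^n,\qquad\tau^1=0,\qquad\tau^{n+1}=(1-\alpha_n)(\tau^n+t^n).$$
Write $\bar t^n_s=\max_{i\le n}t^i_s$. Then $0\le\tau^n_s\le\omega_n\bar t^n_s$, and for $n\ge n_0$,
$$|\tau_s^{n+1}-\tau_s^n|\le\bar t_s^n,\qquad\tau_s^{n+1}-\tau_s^n\ge t^n_s-(1-3\nu)\bar t^n_s .\tag{14}$$
We can therefore fix $\bar\mu$, independently of $S$, so small that
$$\|\ell^{n+1}-\ell^n\|_\infty\le\frac{\delta\varepsilon^2}{2I}\max_{i\le n}\Lambda_i\qquad(n\ge n_0).\tag{15}$$

Call $n\ge n_0$ *$r$-ready* if the following hold, with $L=\Lambda_n$ and $X^i_s=(\ell^i_s-L)/(\varepsilon^2L)$:

- (a) $\pi^n$ is concentrated at $r$, and $\pi^i_s=0$ for $i\le n$ and $s>r$.
- (b) $L\ge3/4$, and $1/2\le\Lambda_i\le(1+\varepsilon^2)L$ for $i\le n$.
- (c) $X^n_r=0$, and $X^n_s\le-1/4$ for $s<r$.
- (d) For some $B\in[2,4]$, $|X^n_{r+1}+B|\le0.05$ and $X^n_s=-B$ for all $s\ge r+2$.

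By (R2) and (R3), $\pi^n$ stays concentrated at $0$ while $\|\ell^n-\ell^1\|_\infty\le\varepsilon^2/100$. During that time, $\|\ell^n-\ell^1\|_\infty=O(n\mu_0)$. So $n_0$ is $0$-ready for large $S$.

*Step 3: slow approach to the next switch.* Suppose that $n_r$ is $r$-ready and $r\le S-3$. Keep its $L$, $X$ and $B$, and use (R3) for the class of $r+1$.

Call $n\ge n_r$ *slow* if, for all $n_r\le i\le n$,
$$\operatorname{supp}\pi^i\subset\{r,r+1\},\qquad p_i\le p_*,\qquad|\Lambda_i/L-1|\le\varepsilon^2 .$$
The time $n_r$ is slow. At a slow time, (14) and (R1) show that the increment of $\tau_r$ lies in $[\nu\gamma L,2\gamma L]$. The increment of $\tau_s$ has absolute value at most $2\gamma L$ for $s<r$, at most $2\gamma Lp_*$ for $s=r+1$, and is zero for $s>r+1$.

Put
$$T_n=\frac{K\mu_r(\tau^n_r-\tau_r^{n_r})}{\varepsilon^2L},\qquad Z_n=X^n_{r+1}-X^n_r,\qquad V=(0,\dots,0,1,\tfrac17,\dots,\tfrac17),$$
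where the entry $1$ has index $r+1$. We have
$$\frac1K+\frac{2}{\nu(\rho^2-1)}+\frac{2\rho^2p_*}{\nu}\le10^{-3}.$$
These three terms bound the relative errors from column $r$, the earlier columns and column $r+1$. Hence, at slow times,
$$\|X^{n+1}-X^n-(T_{n+1}-T_n)V\|_\infty\le10^{-3}(T_{n+1}-T_n).\tag{16}$$
In particular, $Z_n$ increases.

If all times in $[n_r,n)$ are slow and $T_n\le5$, then (16) gives
$$\|X^n-X^{n_r}-T_nV\|_\infty\le0.005,\quad|X^n_r|\le0.005,\quad X^n_s\le-\tfrac15\ \ (s\ne r,r+1).\tag{17}$$
If $n$ is also slow, (R3) gives $D_n\le\frac12+\delta+\chi p_*$. Thus $Z_{n+1}\le0.503$ by (15). On the other hand, $Z_{n+1}\ge-4.05+0.998\,T_{n+1}$, so $T_{n+1}\le5$.

By induction, (17) holds at every slow time and its successor, as do $Z_n\le0.503$ and $|\Lambda_n/L-1|\le\varepsilon^2$. The increments of $T_n$ are bounded below by a positive number, so there is a first time $n'$ that is not slow.

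By (R2) and (17), $r$ is the only index in its class that can carry mass at time $n'$. Hence $p_{n'}>0$, since otherwise $n'$ would be slow. At the first $i>n_r$ with $p_i>0$, (R3) gives $D_i\ge\frac12-\delta$. By (17),
$$Z_{n'}\ge Z_i\ge\tfrac12-2\delta .$$
Now (R2) shows that $\pi^{n'}$ is supported in $\{r,r+1\}$. Consequently $p_{n'}>p_*$.

*Step 4: the switch.* During the next $I$ steps, each coordinate of $X$ moves by at most $\delta$, by (15). So the supports remain in $\{r,r+1\}$, and $D_n\ge\frac12-5\delta$. If $p_{n-1}>p_*$ and $p_n<1$, then (R3) gives
$$\chi(p_n-p_{n-1})\ge p_*-6\delta\ge p_*/2 .$$
Hence $p_n=1$ at some time $n=n_{r+1}\in[n',n'+I]$.

At this time, $X$ is within $0.006$ of $X^{n_r}+T_{n'}V$, and $|Z-\frac12|\le0.004$. It follows that $|X_{r+1}-\frac12|\le0.01$ and $|T_{n'}-B-\frac12|\le0.07$. Therefore
$$X_s-X_{r+1}\le-0.48\quad(s\le r),\qquad\Big|X_s-X_{r+1}+\tfrac67\big(B+\tfrac12\big)\Big|\le0.03\quad(s\ge r+2).$$
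The coordinates with $s\ge r+2$ differ by at most $0.012$. Those with $s\ge r+3$ are equal, because $\tau_s=0$ for $s>r+1$. Since $\frac67(B+\frac12)\in[\frac{15}7,\frac{27}7]$, the time $n_{r+1}$ is $(r+1)$-ready. Moreover,
$$\Lambda_{n_{r+1}}\ge(1+\varepsilon^2/3)\Lambda_{n_r}.$$

*Step 5: conclusion.* Put $N=n_{S-2}$. In the phase $r=0$, the quantity $T_n$ reaches $2$ in increments of at most $2\gamma K\mu_0/\varepsilon^2$. Thus $N\ge c_1/\mu_0$, where the $c_i>0$ are independent of $S$.

Define $\sigma\in(0,1/2)$ by $\rho^{2\sigma}=1+\varepsilon^2/3$. Since $0\in\Omega$, homogeneity and (R1) give
$$\mathcal R_N\ge\frac{\Lambda_N}{2\|b_1\|}\ge c_2\mu_0^{1/2}(1+\varepsilon^2/3)^S=c_3\mu_0^{1/2-\sigma}\ge c_4N^{-1/2+\sigma}.$$
Finally, $N\to\infty$ as $S\to\infty$, and $\dim H=S+2=O(\log N)$. $\square$

The exponent $\sigma$ just obtained is small. If the space may be chosen, the loss is close to the largest one allowed by Theorem 1.

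**Theorem 3.** *Let $\alpha_n=0$, $1/\sqrt2<k_0<\infty$, $k_0^{-2}<\gamma<2$ and $0<\sigma<(\gamma-k_0^{-2})/4$. There is a 2-uniformly convex space $E$ with $k(E)\le k_0$ such that $\mathcal R_N\ge cN^{-1/2+\sigma}$ for some $c>0$ and all $N$.*

**Proof.** *Step 1: the space.* Put $\lambda=1/(2k_0^2)$. For $P\ge4$, let $E$ be the dual of $\mathbb R\times\ell_2$ equipped with
$$\|(t,v)\|_*^2=\lambda(t^2+\|v\|_2^2)+(1-\lambda)(|t|^P+\|v\|_2^P)^{2/P}.$$
This function has a Lipschitz derivative, so $E$ is 2-uniformly convex. It is at most $t^2+\|v\|_2^2$, and its second summand is convex. Hence (4) holds and $k(E)\le k_0$. The operator $A:\ell_2\to E$, $Ax=(0,x)$, has norm at most $1$.

For $s>1$ and unit vectors $g$, we have $J^{-1}(s,g)=(s',\lambda'g)$, where $s'\to s$ and $\lambda'\to\lambda$ as $P\to\infty$. Put
$$\varkappa=ss',\qquad\gamma_1=\gamma/\varkappa,\qquad\lambda_1=\lambda'/\varkappa .$$
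Choose $s$ close to $1$ and then $P$ large, so that $4\sigma<\gamma_1-2\lambda_1$. Set $q=\lambda_1/(\gamma_1-\lambda_1)\in(0,1)$.

*Step 2: a Gram matrix.* Take $m_i$ from Lemma 2, with $m$ a large constant. Put $t_1=1$ and $t_{i+1}=(1+\sigma/m_i)t_i$. Define a symmetric $N\times N$ matrix by $\rho_{jj}=1$ and
$$\rho_{ij}=-q\Big(1+\frac\sigma{m_i}\Big)\rho_{i+1,j}-\frac{\sigma}{(\gamma_1-\lambda_1)m_i}\qquad(i<j).\tag{18}$$
For $i\le j$, write
$$\rho_{ij}=(-q)^{j-i}-\frac{\sigma}{\gamma_1m_i}+\Delta_{ij}.\tag{19}$$
Then $\Delta_{jj}=O(1/m)$. Since $(1+q)/\gamma_1=1/(\gamma_1-\lambda_1)$,
$$\Delta_{ij}=-q(1+\sigma/m_i)\Delta_{i+1,j}+O\big(q^{j-i}/m+m_i^{-2}\big).$$
Fix $q_1\in(q,1)$. Iterating, and using $m_i/m_l\le1+l-i$ for $l\ge i$, gives
$$|\Delta_{ij}|=O(1/m)\big(q_1^{j-i}+1/m_i\big)\tag{20}$$
for large $m$, uniformly in $N$.

The Toeplitz matrix $((-q)^{|i-j|})$ is bounded below by the minimum of its symbol, namely $(1-q)/(1+q)=(\gamma_1-2\lambda_1)/\gamma_1$. By Lemma 2 and (20), the least eigenvalue of $(\rho_{ij})$ is at least
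$$(\gamma_1-2\lambda_1-4\sigma)/\gamma_1-O(1/m).$$
For large $m$, this is a positive constant. So $(\rho_{ij})$ is the Gram matrix of unit vectors $g_1,\dots,g_N$. There is also a vector $x_1$ with $\langle x_1,g_j\rangle=1+\lambda_1\rho_{1j}$ for all $j$ and $\|x_1\|=O(\sqrt N)$.

*Step 3: the trajectory.* Put $x_{i+1}=x_i-\gamma_1t_ig_i$. We claim that
$$\langle x_i-\lambda_1t_ig_i,\ g_j\rangle\le t_i\quad\text{for all }i,j,\qquad\text{with equality for }i\le j.\tag{21}$$
The equality follows from (18) by induction on $i$. For $i>j$, the left side equals
$$(1+\lambda_1)t_j-\gamma_1\sum_{l=j}^{i-1}t_l\rho_{jl}-\lambda_1t_i\rho_{ji}.$$
Insert (19) and (20). For $l\ge j$, we have $1\le t_l/t_j\le(1+\sigma/m)^{l-j}$ and $t_l/t_j=O((m_j/m_l)^\sigma)$. In particular, $\sum_{l\ge j}t_l=O(m_jt_j)$ and $t_i/m_j=O(t_j/m)$. The expression therefore equals
$$t_j\Big[1-(\gamma_1-2\lambda_1)\big(1-(-q)^{i-j}\big)+O(1/m)\Big]+\frac\sigma{m_j}\sum_{l=j}^{i-1}t_l .$$
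For large $m$, the bracket is less than $1$. The last term is at most $\sum_{l=j}^{i-1}\sigma t_l/m_l=t_i-t_j$. This proves (21).

Finally, set
$$C=\ell_2,\quad Q=\{y:\langle y,(s,g_j)\rangle\le0\text{ for all }j\},\quad b_i=\varkappa x_i,\quad y_i=t_i(s',\lambda'g_i).$$
By (21), $Ab_i-y_i\in Q$, and $Jy_i=t_i(s,g_i)$ is normal to $Q$ at that point. Thus $y_i=(I-P_Q)Ab_i$, and $\{b_i\}$ obeys (1). Now $0\in\Omega$, $\|b_1\|=O(\sqrt N)$ and $\|y_N\|\ge t_N\ge c_1N^\sigma$. Rescaling proves the theorem. $\square$

**Remark 1.**

- (a) Let $\alpha_n=0$ and $\gamma k_0^2>1$. By Theorems 1 and 3, the supremum of the losses from the exponent $1/2$, over spaces with $k\le k_0$, lies between
$$\frac{\gamma-k_0^{-2}}4\qquad\text{and}\qquad\frac{2k_0^2}{2k_0^2-1}\cdot\frac{\gamma-k_0^{-2}}4 .$$
Letting $k_0\to\infty$ shows that $(2-\gamma)/4$ is the best exponent valid in all 2-uniformly convex and 2-uniformly smooth spaces. For $\gamma=1$, it agrees with the nonsmooth exponent of [8].
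- (b) The loss concerns the last iterate, and the examples depend on $N$. By (5) and (6), the smallest of the first $N$ residuals is always $O(N^{-1/2})$.

## 4. Some Applications

In this section, the weights are fixed and satisfy (5).

**(I) Lebesgue spaces**

Each of $\ell_p$ and $L_p[0,1]$ is isometric to the $\ell_p$-sum of two copies of itself. Lemma 1(C) and Theorems 1 and 2 give the following.

**Corollary 1.** *Let $E=\ell_p$ or $L_p[0,1]$, with $1<p<\infty$, and let $0<\gamma<2$. Then $\mathcal R_N=O(N^{-1/2})$ if and only if*
$$p\ge2\qquad\text{and}\qquad\gamma\le\frac2{p-1}.$$
*Otherwise, $\limsup_NN^{1/2-\sigma}\mathcal R_N>0$ for some $\sigma>0$. In particular, the rate $O(N^{-1/2})$ holds for every $\gamma\in(0,1)$ if and only if $2\le p\le3$.*

**(II) A characterization of 2-uniform smoothness**

If $k=\infty$, condition (i) of Theorem 2 holds for every step size. Together with Theorem 1, this gives the next result.

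**Corollary 2.** *An infinite-dimensional, reflexive, smooth and strictly convex Banach space is 2-uniformly smooth if and only if $\mathcal R_N=O(N^{-1/2})$ for some $\gamma\in(0,2)$.*

## 5. Conclusions

For a Hilbert domain, $\|A\|\le1$ and parameters satisfying (5), the target's smoothness constant can be raised from $1/\sqrt2$ to $1/\sqrt\gamma$ without changing the order of the last-iterate residual of (1). This bound is exact for every space isometric to an $\ell_r$-sum of two copies of itself. For other infinite-dimensional targets, the threshold for $\gamma k^2$ is located up to a factor of five. The exact exponent beyond the threshold, for instance in $\ell_p$, is not determined here.
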